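\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\iO}{\int_\Omega}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}\quad}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Local exact controllability of a multi-species\\ Cahn--Hilliard--Keller--Segel tumor growth model\\ by one localized therapy}
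\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider a Cahn--Hilliard--Keller--Segel system for a tumor, a nutrient, an angiogenic signal and a vascular phase, in a bounded smooth domain of any dimension $d\ge2$. A single control acts on the vascular phase in an arbitrary nonempty open set and reaches the tumor through three successive couplings. The potential and the proliferation function are real analytic, and the latter is not affine; the logarithmic potential is allowed. We fix a regular reference solution whose therapy is smooth in the control region and analytic in space near its complement. We prove that the system is locally exactly controllable to this solution, by small bounded changes of the therapy, if and only if at some intermediate time the reference tumor is spatially nonconstant or equals an inflection point of the proliferation function. For homogeneous tumors we find the optimal H\"older exponent of the cost. We also show that, if the dose bound is bounded away from zero in the control region, the therapies that generate controllable solutions are dense among all admissible therapies having a regular solution.

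\medskip\noindent
\textbf{AMS (MOS) Subject Classification:} 93B05, 93B07, 93C20, 35K52, 35Q92, 92C17.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded smooth domain, and let $T>0$. We ask whether the solutions to the following problem can be driven exactly to a prescribed state by changing $u$ in a small part of $\Omega$:
\begin{alignat}{2}
&\dt\phi-\Delta\mu+\chi_\phi\Delta n=-m\phi+h(\phi),\qquad \mu=-\Delta\phi+F'(\phi)\quad&&\text{in }Q:=\Omega\times(0,T),\label{eq1}\\
&\dt n-\Delta n=\kappa\phi+c_nn+c_\sigma\sigma+c_0&&\text{in }Q,\label{eq2}\\
&\dt\sigma-\Delta\sigma=1-\sigma+a(\chi_a-\sigma)&&\text{in }Q,\label{eq3}\\
&\dt a-\Delta a+\chi_a\dive(a\nabla\sigma)=a-a^2+u&&\text{in }Q,\label{eq4}\\
&\dn\phi=\dn\mu=\dn n=\dn\sigma=\dn a=0&&\text{on }\partial\Omega\times(0,T),\label{bc}\\
&(\phi,n,\sigma,a)(0)=(\phi_0,n_0,\sigma_0,a_0)&&\text{in }\Omega.\label{ic}
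\end{alignat}
Here $\phi$ is the tumor fraction, $\mu$ its chemical potential, $n$ a nutrient, $\sigma$ an angiogenic signal, and $a$ the fraction of tumor-induced vessels. The function $h$ describes proliferation, and the source $u$ is the therapy. The usual choices for $F$ are
\begin{equation}\label{pot}
F_{\rm reg}(r)=\tfrac{c_1}4r^2(r-1)^2,\qquad F_{\log}(r)=r\ln r+(1-r)\ln(1-r)+c_2r(1-r).
\end{equation}

The model goes back to \cite{AGL,AS}. In the above form it was studied by Colli, Gilardi, Signori and Sprekels \cite{CGSS}; in their notation, $\kappa=\chi_\phi+c_\phi$. For $d=2$ they proved well-posedness and strict separation. They then minimized a functional that penalizes the dose and the distance of $\phi$ from clinical targets over the set
\begin{equation}\label{Uad}
\Uad:=\{u\in L^\infty(Q):\ 0\le u\le u_{\max}\ \text{a.e. in }Q\},
\end{equation}
and derived first-order optimality conditions. Such results describe the best therapy, but they do not say whether a target can be met. This is far from evident, since the therapy acts on the tumor only through the chain
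\[
u\ \longrightarrow\ a\ \longrightarrow\ \sigma\ \longrightarrow\ n\ \longrightarrow\ \phi .
\]
Moreover, the last link is the term $\chi_\phi\Delta n$, which moves tumor cells without creating or destroying any.

We answer this question near a reference solution $(\phi^*,n^*,\sigma^*,a^*)$ with therapy $u^*$. Let $c_\sigma\neq0$, let $F$ and $h$ be analytic with $h$ not affine, and let $\omega\subset\Omega$ be any nonempty open set. Suppose that the reference solution is regular, and that $u^*$ is smooth in $\omega\times(0,T)$ and analytic in space near $\Omega\setminus\omega$. A smooth systemic dose $u^*=u^*(t)$ is an example. Theorem~\ref{main} states that \emph{all nearby initial states can be steered exactly to the reference state at time $T$, by small changes of the dose in $\omega$, if and only if, for some $t\in(0,T)$, the function $\phi^*(\cdot,t)$ is nonconstant or equals an inflection point of $h$.} In particular, one local control governs all four species, in arbitrarily short time, as soon as the initial reference tumor is not homogeneous. When the condition fails, not even $\phi$ alone is controllable. Theorem~\ref{onesided} describes the obstruction in the convex case, and Theorem~\ref{dense} is a density result that needs no analyticity of the therapy.

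Let us compare this with the literature. For a viscous Cahn--Hilliard tumor model, a target is reached in finite time in \cite{CGMR} by a feedback that acts on the phase equation in all of $\Omega$. Controllability of scalar fourth-order equations with a direct control is proved in \cite{GK} for Navier conditions, in \cite{Guz} for the one-dimensional Cahn--Hilliard equation, and in \cite{HMT} for the Cahn--Hilliard equation on the torus. The results we know for coupled fourth- and second-order equations are one-dimensional \cite{CMP,CC,BDMM}. The closest is \cite{CC}, where the control acts on the heat equation. Two-component Keller--Segel systems are treated in \cite{CSG,GZ}. For systems coupled through derivatives, positive results need restrictions on the coefficients \cite{Gue,DL}, and Duprez and Lissy \cite{DL} showed that controllability can fail although the coupling is active in the control region. We are not aware of any earlier controllability result for \eqref{eq1}--\eqref{ic}.

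Our starting point is the fictitious control method \cite{GBPG,CL}: we first control all four equations and then remove three controls. The one in the tumor equation cannot in general be removed by the usual differential elimination, because a compactly supported function is rarely the Laplacian of another one. The main point of the proof is to remove it by solving an ordinary differential equation backward in time, and to let the nutrient cancel the resulting Cahn--Hilliard flux. This changes the initial datum by a compact operator, so that only finitely many directions can be lost. Unique continuation then shows that at most the tumor mass is lost, and only for homogeneous tumors. Compactness and analyticity were combined in a related way for nonlocal equations in \cite{FLZ}. The lost direction is recovered by a power series expansion in the spirit of Coron and Cr\'epeau \cite{CoCr}. For the roles of odd and even nonlinear terms in parabolic control, see \cite{CGR,BM,LBT}.

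Section~\ref{sec2} contains the precise statements, and Section~\ref{sec3} the basic facts on the linearized system. This system is controlled with four controls in Section~\ref{sec4} and with one in Section~\ref{sec5}. The positive and the negative results are proved in Sections~\ref{sec6} and~\ref{sec7}.

\section{Statement of the problem and results}\label{sec2}

The set $\Omega\subset\R^d$ is bounded, open and connected, with boundary $\Gamma$ of class $C^\infty$. We fix a nonempty open set $\omega\subset\Omega$ and put $Q_\omega:=\omega\times(0,T)$. We always assume that
\begin{align}
&m>0,\qquad \chi_\phi,\chi_a\in(0,1),\qquad \kappa,c_n,c_0\in\R,\qquad c_\sigma\in\R\setminus\{0\},\label{H1}\\
&D(F)=\R\text{ or }(0,1),\quad F\text{ and }h\text{ are real analytic on }D(F),\quad h\text{ is not affine}.\label{H2}
\end{align}
Both potentials in \eqref{pot} are allowed. For $c_\sigma=0$ the tumor would not depend on $u$ at all.

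Fix $p>d+4$. Let $X_1$ be the space of all $y=(y_1,\dots,y_4)\in W^{4,p}(\Omega)\times W^{2,p}(\Omega)^3$ with $\dn y=0$ and $\dn\Delta y_1=0$ on $\Gamma$. For an interval $I$ we set
\[
H:=L^2(\Omega)^4,\qquad \F(I):=L^p(\Omega\times I)^4,\qquad \E(I):=W^{1,p}(I;L^p(\Omega)^4)\cap L^p(I;X_1).
\]
The space $X$ of time traces of $\E(I)$ is the subspace of $W^{4-4/p,p}(\Omega)\times W^{2-2/p,p}(\Omega)^3$ defined by the same boundary conditions. We have
\begin{equation}\label{emb}
\E(I)\hookrightarrow C^0(\overline I;X),\qquad X\hookrightarrow C^3(\overline\Omega)\times C^1(\overline\Omega)^3 .
\end{equation}
We include the term $\sup_{t\in I}\|y(t)\|_X$ in the norm of $\E(I)$, and we normalize so that $\|\cdot\|_H\le\|\cdot\|_X$. The canonical basis of $\R^4$ is $e_1,\dots,e_4$.

A \emph{regular solution} with therapy $u\in L^\infty(Q)$ is a quadruple $S=(\phi,n,\sigma,a)\in\E(0,T)$ with $\phi(\overline Q)\subset D(F)$ that satisfies \eqref{eq1}--\eqref{eq4}. The conditions \eqref{bc} are contained in the definition of $X_1$. We fix a regular solution $S^*=(\phi^*,n^*,\sigma^*,a^*)$ with therapy $u^*$.

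\begin{definition}
The \emph{system is locally exactly controllable to $S^*$} if for every $\eps>0$ there is $\delta>0$ with the following property. For every $S_0\in X$ with $\|S_0-S^*(0)\|_X\le\delta$ there are $v\in L^\infty(Q)$, with compact support in $Q_\omega$ and $\|v\|_\infty\le\eps$, and a regular solution $S$ with therapy $u^*+v$, such that $S(0)=S_0$ and $S(T)=S^*(T)$. The \emph{tumor is locally exactly controllable} if the same holds with the last condition replaced by $\phi(T)=\phi^*(T)$.
\end{definition}

In the first two theorems we assume that there is an open set $G\subset\Omega$ with $\Omega=\omega\cup G$ such that
\begin{equation}\label{H3}
\begin{gathered}
u^*\in C^\infty(Q),\ \text{ and for every compact }K\subset G\times(0,T)\text{ there is }C_K\text{ with}\\
|\partial_x^\alpha u^*|\le C_K^{|\alpha|+1}\alpha!\quad\text{on $K$, for all multi-indices }\alpha .
\end{gathered}
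\end{equation}
This covers every smooth systemic dose $u^*(t)$, with any smooth modification supported in a compact part of $\omega$. If the control is distributed as in \cite{CGSS}, that is, if $\omega=\Omega$, one may take $G=\emptyset$.

\begin{theorem}\label{main}
Assume \eqref{H1}, \eqref{H2} and \eqref{H3}. The following are equivalent.
\begin{itemize}
\item[\rm(i)] The system is locally exactly controllable to $S^*$.
\item[\rm(ii)] The tumor is locally exactly controllable.
\item[\rm(iii)] For some $t\in(0,T)$, either $\phi^*(\cdot,t)$ is nonconstant, or it is a constant at which $h''$ changes sign.
\end{itemize}
If they hold, the controls can be chosen with supports in a fixed compact subset of $Q_\omega$ and with
\begin{equation}\label{cost}
\|v\|_\infty\le C\,\|S_0-S^*(0)\|_X^{1/k}.
\end{equation}
Here $k=1$ if $\phi^*$ depends on $x$. If $\phi^*$ is a nonconstant function of $t$ alone, then $k=2$. If $\phi^*$ is a constant $r$, then $k$ is the least integer $k\ge2$ with $h^{(k)}(r)\ne0$. In the last two cases the exponent $1/k$ cannot be increased.
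\end{theorem}

For instance, if $m=1$ and $h(r)=\frac12(1+\tanh(4r-2))$, the homogeneous solutions with $\phi^*\equiv\frac12$ satisfy (iii), with $k=3$. In the convex case, the sign of the initial excess of tumor mass decides, up to a quadratic error.

\begin{theorem}\label{onesided}
Assume \eqref{H1}, \eqref{H2} and \eqref{H3}. Let $\phi^*=r(t)$, with $h''(r(t))>0$ on $[0,T]$. There are $\delta,C>0$ such that the following holds for all $S_0=(\phi_0,n_0,\sigma_0,a_0)\in X$ for which $y^0:=S_0-S^*(0)$ satisfies $\|y^0\|_X\le\delta$.
\begin{itemize}
\item[\rm(a)] If $\iO(\phi_0-r(0))\le-C\|y^0\|_X^2$, then $S_0$ is steered to $S^*(T)$ by some $v$ with compact support in $Q_\omega$ and $\|v\|_\infty\le C\|y^0\|_X^{1/2}$.
\item[\rm(b)] If $\iO(\phi_0-r(0))>0$, then no $v\in L^\infty(Q)$ with $\|v\|_\infty\le\delta$ produces a regular solution with $\phi(T)=r(T)$. If $h$ is convex on $D(F)$, this is true without any smallness of $y^0$ or $v$.
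\end{itemize}
\end{theorem}

The last result does not assume \eqref{H3}, and it respects the constraints \eqref{Uad}.

\begin{theorem}\label{dense}
Assume \eqref{H1} and \eqref{H2}. Let $u_{\max}\in L^\infty(Q)$ satisfy $u_{\max}\ge\delta_0>0$ a.e.\ in $Q_\omega$, and let $S^\sharp$ be a regular solution with therapy $u^\sharp\in\Uad$. For every $\eps>0$ there is a regular solution $S^*$, with $S^*(0)=S^\sharp(0)$ and therapy $u^*\in\Uad$, such that $\|u^*-u^\sharp\|_{L^p(Q)}\le\eps$ and the following holds. Every $S_0$ in a neighborhood of $S^*(0)$ in $X$ is steered to $S^*(T)$ by a therapy $u\in\Uad$ with
\[
u=u^*=u^\sharp\ \text{ outside }Q_\omega,\qquad \|u-u^*\|_\infty\le C\|S_0-S^*(0)\|_X .
\]
\end{theorem}

\begin{remark}
For $d=2$, the global solutions of \cite{CGSS} are regular if their initial value also belongs to $X$. Indeed, they are separated from the pure phases, $\sigma$ is bounded, and $(\phi,n,a)$ is bounded in $H^3\times H^2\times H^1$ on $(0,T)$. Maximal $L^p$ regularity thus applies to \eqref{eq3}, \eqref{eq2} and \eqref{eq1}. Then $\nabla\sigma$ is bounded and $a\Delta\sigma\in L^{p/2}(Q)$. Hence $a$ is bounded by \eqref{eq4}, and maximal $L^p$ regularity applies to \eqref{eq4} too. For $d\ge3$, the existence of the regular reference solution on $[0,T]$ is a hypothesis.
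\end{remark}

\begin{remark}
Let $u^*\in\Uad$, with $u^*$ and $u_{\max}-u^*$ locally bounded away from zero in $Q_\omega$. Then the therapies $u^*+v$ of Theorem~\ref{main} belong to $\Uad$ for $S_0$ near $S^*(0)$, by \eqref{cost}. The terminal target $\phi_\Omega=\phi^*(T)$ of the tracking problem in \cite{CGSS} is then met exactly by an admissible control.
\end{remark}

In the proofs, $c$ denotes positive constants that may change at each occurrence. They may depend on the structure of the system, on $S^*$ and on the sets and cutoff functions that have been fixed. They never depend on the perturbations, on the time subinterval, or on the parameters $\tau$, $\zeta$ and $j$ introduced below.

\section{Linearization and regularity}\label{sec3}

Set $\gamma:=F''(\phi^*)$ and $b:=m-h'(\phi^*)$. Then $S=S^*+y$ solves the system with therapy $u^*+v$ if and only if
\begin{equation}\label{pert}
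Ly=\mathcal N(y)+ve_4 ,
\end{equation}
where
\begin{align*}
L_1y&:=\dt y_1+by_1+\Delta(\Delta y_1-\gamma y_1+\chi_\phi y_2),\\
L_2y&:=\dt y_2-\Delta y_2-c_ny_2-\kappa y_1-c_\sigma y_3,\\
L_3y&:=\dt y_3-\Delta y_3+(1+a^*)y_3+(\sigma^*-\chi_a)y_4,\\
L_4y&:=\dt y_4-\Delta y_4+\chi_a\dive(y_4\nabla\sigma^*+a^*\nabla y_3)+(2a^*-1)y_4,
\end{align*}
and, with $R(y_1):=h(\phi^*+y_1)-h(\phi^*)-h'(\phi^*)y_1$,
\[
\mathcal N(y):=\Bigl(\Delta\bigl[F'(\phi^*+y_1)-F'(\phi^*)-\gamma y_1\bigr]+R(y_1),\ 0,\ -y_3y_4,\ -\chi_a\dive(y_4\nabla y_3)-y_4^2\Bigr).
\]
By \eqref{emb} and Taylor's formula, there is $\delta_1>0$ such that, for every interval $I\subset(0,T)$,
\begin{equation}\label{quad}
\|\mathcal N(y)-\mathcal N(y')\|_{\F(I)}\le c\,(\|y\|_{\E(I)}+\|y'\|_{\E(I)})\,\|y-y'\|_{\E(I)}
\quad\text{if }\|y\|_{\E(I)},\|y'\|_{\E(I)}\le\delta_1 .
\end{equation}
The adjoint operator is given by
\begin{align*}
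L_1^*z&:=-\dt z_1+\Delta^2z_1-\gamma\Delta z_1+bz_1-\kappa z_2,\\
L_2^*z&:=-\dt z_2-\Delta z_2-c_nz_2+\chi_\phi\Delta z_1,\\
L_3^*z&:=-\dt z_3-\Delta z_3+(1+a^*)z_3-c_\sigma z_2+\chi_a\dive(a^*\nabla z_4),\\
L_4^*z&:=-\dt z_4-\Delta z_4-\chi_a\nabla\sigma^*\cdot\nabla z_4+(2a^*-1)z_4+(\sigma^*-\chi_a)z_3 .
\end{align*}
All its coefficients are bounded. For $y,z\in\E(s,s')$, integration by parts gives
\begin{equation}\label{dual}
(y(s'),z(s'))_H-(y(s),z(s))_H=\int_s^{s'}\!\!\iO(Ly\cdot z-y\cdot L^*z).
\end{equation}

\begin{lemma}\label{wp}
Let $I=(s,s+\ell)\subset(0,T)$. For $y^0\in X$ and $g\in\F(I)$, the problem $Ly=g$, $y(s)=y^0$, has a unique solution in $\E(I)$, and
\begin{equation}\label{mr}
\|y\|_{\E(I)}\le c\,(\|y^0\|_X+\|g\|_{\F(I)}).
\end{equation}
If $g=0$, then
\begin{equation}\label{smooth}
\sup_{t\in I}\|y(t)\|_H\le c\|y^0\|_H,\qquad \|y(s+\ell)\|_X\le c\,\ell^{-p/2}\|y^0\|_H .
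\end{equation}
The same statements hold for $L^*$, with the direction of time reversed.
\end{lemma}

\begin{proof}
With our boundary conditions, $\dt-\Delta$ and $\dt+\Delta^2$ have maximal $L^p$ regularity \cite{DHP}; that is, the scalar analogues of \eqref{mr} hold. Adding the terms $\chi_\phi\Delta y_2$ of $L_1$ and $\chi_aa^*\Delta y_3$ of $L_4$ gives a triangular system, for which \eqref{mr} follows. By \eqref{emb}, the remaining terms of $L$ are bounded in $\F(I)$ by
\[
c\,\bigl(\ell^{1/p}+\|\Delta\sigma^*\|_{L^p(\Omega\times I)}\bigr)\|y\|_{\E(I)} .
\]
A Neumann series proves the first claim for small $\ell$, and finitely many such steps prove it in general. The operator $L^*$ is treated in the same way.

If $L^*z=0$, we test the four equations by $z_1,z_2,z_3$ and $(1+\|a^*\|_\infty^2)z_4$. The inequalities of Young and Gronwall give $\|z(t)\|_H\le c\|z(t')\|_H$ for $t\le t'$. The first bound in \eqref{smooth} follows from this and \eqref{dual}. For the second one, put $\varrho(t):=(t-s)/\ell$ and apply \eqref{mr} to $\varrho^{p/2}y$:
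\[
\|\varrho^{p/2}y\|_{\E(I)}\le c\ell^{-1}\|\varrho^{p/2-1}y\|_{\F(I)}
\le c\ell^{-1}\|\varrho^{p/2}y\|_\infty^{1-2/p}\,\|y\|_{L^2(\Omega\times I)}^{2/p}.
\]
Hence $\|\varrho^{p/2}y\|_{\E(I)}\le c\ell^{-p/2}\|y^0\|_H$. The same argument applies to $z$.
\end{proof}

By density, every final value in $H$ at a time $t_1$ generates an \emph{adjoint solution} $z\in C^0([0,t_1];H)$. It belongs to $\E(0,t)$ for all $t<t_1$, solves $L^*z=0$, and can be used in \eqref{dual}.

\begin{lemma}\label{chain}
The open set $\{\sigma^*\ne\chi_a\}$ is dense in $Q$. If an adjoint solution satisfies $z_4=0$ in an open set, then in this set
\begin{equation}\label{local}
z_2=z_3=0,\qquad\Delta z_1=0,\qquad \dt z_1=bz_1 .
\end{equation}
\end{lemma}

\begin{proof}
If $\sigma^*=\chi_a$ in a nonempty open set, then \eqref{eq3} gives $\chi_a=1$, which is excluded. Since $z_3$ is continuous, $L_4^*z=0$ now yields $z_3=0$. The other claims follow in turn from $L_3^*z=0$, $L_2^*z=0$ and $L_1^*z=0$.
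\end{proof}

\begin{lemma}\label{reg}
If $u^*$ is $C^\infty$ in an open set $O\subset Q$, then so is $S^*$. If \eqref{H3} holds and $z\in\E(0,t')$ solves $L^*z=0$, then $z(\cdot,t)$ is analytic in $G$ for every $t\in(0,t')$.
\end{lemma}

\begin{proof}
We use the parameter trick, in the localized form of \cite{EPS}. For the second claim put $O:=G\times(0,t')$. Take $(x_0,t_0)\in O$ and $\beta\in C_c^\infty(O)$ equal to $1$ near this point. For small $\xi\in\R^d$, the map $\Theta_\xi(x,t):=(x+\beta(x,t)\xi,t)$ is a diffeomorphism of $\overline Q$ that is the identity outside $\supp\beta$. For $\partial\in\{\dt,\partial_{x_1},\dots,\partial_{x_d}\}$ we have
\[
(\partial f)\circ\Theta_\xi=\partial^\xi(f\circ\Theta_\xi),\qquad
\partial^\xi:=\partial-\frac{\partial\beta}{1+\xi\cdot\nabla\beta}\,\xi\cdot\nabla .
\]
Write \eqref{eq1}--\eqref{eq4} as $\mathcal P(S)=ue_4$, and obtain $\mathcal P_\xi$ by replacing each $\partial$ by $\partial^\xi$. Then $S_\xi:=S^*\circ\Theta_\xi$ satisfies
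\[
\mathcal P_\xi(S_\xi)=(u^*\circ\Theta_\xi)e_4,\qquad S_\xi(0)=S^*(0),
\]
and $S_\xi\to S^*$ in $\E(0,T)$ as $\xi\to0$. By \eqref{H2} and \eqref{emb}, the map $(\xi,S)\mapsto\mathcal P_\xi(S)\in\F(0,T)$ is analytic near $(0,S^*)$. Its derivative in $S$ at this point is $L$. The map $\xi\mapsto u^*\circ\Theta_\xi\in L^\infty(Q)$ is $C^\infty$ in the first case and analytic in the second. By Lemma~\ref{wp} and the implicit function theorem, the same is true of $\xi\mapsto S_\xi\in\E(0,T)$.

Near $(x_0,t_0)$ we have $S_\xi(x,t)=S^*(x+\xi,t)$. Hence all spatial derivatives of $S^*$ exist and are continuous there. The time derivatives are then obtained from the equations by induction.

In the second case, $z\circ\Theta_\xi$ has the final value $z(t')$ and lies in the kernel of a transformed operator $L_\xi^*$. The coefficients of $L^*_\xi$ are formed from $\xi$, $\beta$, $S_\xi$ and $\nabla S_\xi$, so they are analytic in $\xi$ with values in $C^0(\overline Q)$. Since $L_0^*=L^*$, Lemma~\ref{wp} shows that $\xi\mapsto z\circ\Theta_\xi\in\E(0,t')$ is analytic near $0$. In particular, so is $\xi\mapsto z(x_0+\xi,t_0)$.
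\end{proof}

\section{An auxiliary result}\label{sec4}

In this section, four smooth localized controls make the linearized state exponentially small on a short time interval. We fix an open ball $B$ with $\overline B\subset\Omega$, a smaller concentric ball $B_0$, and $\beta\in C_c^\infty(B)$ with $\beta=1$ on $B_0$.

\begin{proposition}\label{four}
There is $C_0>0$ with the following property. For every $I=(s,s+\ell)\subset(0,T)$ with $\ell\le1$ and every $\tau\ge C_0\ell^{-2}$, there is a linear map $H\ni y^0\mapsto f\in C_c^8(B\times I)^4$ such that
\[
\supp f\subset\supp\beta\times I,\qquad\|f\|_{C^8}\le e^{C_0\tau}\|y^0\|_H,
\]
and, for $y^0\in X$, the solution to $Ly=f$, $y(s)=y^0$, satisfies $\|y(s+\ell)\|_X\le e^{-\tau}\|y^0\|_H$.
\end{proposition}

We start with an elliptic Carleman estimate with a complex parameter. The weights, and the use of two of them to cancel the boundary terms, are due to Fursikov and Imanuvilov \cite{FI}.

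\begin{lemma}\label{carl}
There are a smooth function $\vartheta\ge1$ on $\overline\Omega$ and $\tau_0>0$ such that, with $\|v\|_\tau:=\|e^{\tau\vartheta}v\|_{L^2(\Omega)}$,
\begin{equation}\label{ell}
\tau^{3/2}\|v\|_\tau+\tau^{1/2}\|\nabla v\|_\tau+\tau^{-1/2}\|\Delta v\|_\tau
\le c\|(\Delta+\zeta)v\|_\tau+e^{c\tau}\|v\|_{L^2(B_0)}
\end{equation}
for all $\tau\ge\tau_0$, all $\zeta\in\mathbb C$ with $\re\zeta\le|\im\zeta|$, and all $v\in H^2(\Omega;\mathbb C)$ with $\dn v=0$.
\end{lemma}

\begin{proof}
By density we may take $v$ smooth. There is $\eta\in C^\infty(\overline\Omega)$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\Gamma$, and $\nabla\eta\ne0$ on $\overline\Omega\setminus B_0$; see \cite{FI} or \cite[Lemma~2.68]{Cor}. For $\lambda\ge1$ and $\tau\ge\lambda e^{\lambda\max\eta}$, and for both signs, we set
\[
\Phi:=\tau e^{\pm\lambda\eta},\qquad\rho:=\lambda\Phi,\qquad w:=e^\Phi v,\qquad f:=e^\Phi(\Delta+\zeta)v .
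\]
Until $\lambda$ is fixed, the constants do not depend on it. Since $\rho\ge\lambda^2$, we have
\begin{equation}\label{weights}
\nabla\Phi=\pm\rho\nabla\eta,\qquad\Phi''=\rho(\lambda\nabla\eta\otimes\nabla\eta\pm\eta''),\qquad|\nabla\rho|+|\nabla\Delta\Phi|\le c\rho^2 .
\end{equation}

\step{First estimate}
Let $D_0:=\iO\rho|w|^2$ and $D_1:=\iO\rho e^{2\Phi}|\nabla v|^2$. Testing $(\Delta+\zeta)v=e^{-\Phi}f$ by $\rho e^{2\Phi}\overline v$ gives
\[
|\zeta D_0-D_1|\le\iO\rho|f||w|+cD_1^{1/2}\Bigl(\iO\rho^3|w|^2\Bigr)^{1/2}.
\]
The restriction on $\zeta$ implies $|\zeta|D_0+D_1\le c|\zeta D_0-D_1|$. Therefore
\begin{equation}\label{energy}
|\zeta|D_0+D_1+\iO\rho|\nabla w|^2\le c\iO\rho|f||w|+c\iO\rho^3|w|^2 .
\end{equation}

\step{Second estimate}
We write $f=P_1w+P_2w$, where
\[
P_1w:=\Delta w+(|\nabla\Phi|^2+\re\zeta)w,\qquad P_2w:=-2\nabla\Phi\cdot\nabla w-(\Delta\Phi)w+i(\im\zeta)w .
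\]
On $\Gamma$, the vector $\nabla\Phi$ is normal and $\dn w=(\dn\Phi)w$. In particular $\iO(P_1w)\overline w$ is real, so that $\im\zeta$ drops out of the following identity, obtained by integration by parts:
\begin{align}
\re\iO P_1w\,\overline{P_2w}&=2\iO\Phi''(\nabla w,\nabla\overline w)+2\iO\Phi''(\nabla\Phi,\nabla\Phi)|w|^2
+\re\iO\overline w\,\nabla\Delta\Phi\cdot\nabla w+\mathcal B_\pm,\label{ident}\\
\mathcal B_\pm&:=\int_\Gamma\dn\Phi\,\Bigl(|\nabla w|^2-2|\dn w|^2-(|\nabla\Phi|^2+\re\zeta+\Delta\Phi)|w|^2\Bigr).\notag
\end{align}
On $\Gamma$, the quantities $\rho$, $|w|$, $|\nabla w|$, $|\dn w|$ and $|\nabla\Phi|$ are the same for both signs. Moreover, $\dn\Phi=\pm\rho\,\dn\eta$ and $\Delta\Phi=\rho(\lambda|\nabla\eta|^2\pm\Delta\eta)$. By the trace inequality in $W^{1,1}(\Omega)$,
\[
|\mathcal B_++\mathcal B_-|=2\Bigl|\int_\Gamma\rho^2\,\dn\eta\,\Delta\eta\,|w|^2\Bigr|\le c\iO(\rho^3|w|^2+\rho|\nabla w|^2),
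\]
with either sign on the right. The left-hand side of \eqref{ident} is at most $\frac12\iO|f|^2$. We add \eqref{ident} for the two signs and use \eqref{weights} and \eqref{energy} to obtain
\[
\lambda\sum_\pm\iO\rho^3|\nabla\eta|^4|w|^2\le c\sum_\pm\iO\bigl(|f|^2+\rho^3|w|^2\bigr).
\]

\step{Conclusion}
We fix $\lambda$ so large that the integral of $\rho^3|w|^2$ over $\Omega\setminus B_0$ is absorbed, and we put $\vartheta:=e^{\lambda\eta}$. Since $e^{-\lambda\eta}\le\vartheta$, this bounds the first term in \eqref{ell}. For the plus sign, $\rho$ is comparable to $\tau$. Hence \eqref{energy} bounds the second term and gives $|\zeta|\|v\|_\tau\le c\|(\Delta+\zeta)v\|_\tau+c\tau^2\|v\|_\tau$. The bound for the third term follows.
\end{proof}

We fix an integer $q>8+(d+1)/2$, so that the norm of $H^q(\R^{d+1})$ controls the $C^8$ norm.

\begin{lemma}\label{obs}
There is $C_1>0$ with the following property. For $I=(s,s+\ell)\subset(0,T)$ with $\ell\le1$ and $\tau\ge C_1\ell^{-2}$, there is $\theta\in C_c^\infty(I)$ with $\|\theta\|_{C^8}\le e^\tau$ such that every $z\in\E(I)$ with $L^*z=0$ satisfies
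\begin{equation}\label{obsineq}
\|z(s)\|_H\le e^{C_1\tau}\|\beta\theta z\|_{H^{-q}(\R^{d+1})}+e^{-2\tau}\|z(s+\ell)\|_H .
\end{equation}
In particular, if $z=0$ in $B\times I$, then $z(s)=0$.
\end{lemma}

\begin{proof}
Let $\theta_0\in C_c^\infty(s,s+\ell/2)$ be a rescaled copy of a fixed function, with $0\le\theta_0\le1$ and $\theta_0=1$ on $I':=(s+\ell/8,s+\ell/4)$. Let $N$ be the least integer with $2^{-N}e^{\tau\max\vartheta}\le e^{-4\tau}$, and put $\theta:=\theta_0^N$. Distinguishing the cases $\theta_0\ge\frac12$ and $\theta_0<\frac12$, we see that
\begin{equation}\label{cut}
|\theta'|\le c\tau\ell^{-1}(\theta+2^{-N})\quad\text{on }I .
\end{equation}
Also $\|\theta\|_{C^8}\le c(\tau/\ell)^8\le e^\tau$ if $C_1$ is large. We extend $w:=\theta z$ by zero to all times. From now on, $\|\cdot\|_\tau$ denotes the weighted norm over $\Omega\times\R$. With norms in $L^2(\R^{d+1})$, we set
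\[
\mathcal O:=\|\beta w\|+\|\Delta(\beta w_1)\|+\bigl\||\dt|^{1/2}(\beta w_1)\bigr\| .
\]

\step{Weighted estimates}
We take the Fourier transform in time, with dual variable $\xi$. To $\widehat w_2,\widehat w_3,\widehat w_4$ we apply \eqref{ell} with $\zeta=i\xi$. For the first component we factorize
\[
\Delta^2-i\xi=(\Delta+\zeta)(\Delta-\zeta),\qquad\zeta^2=i\xi .
\]
Both $\zeta$ and $-\zeta$ are allowed in Lemma~\ref{carl}. The functions $(\Delta\pm\zeta)\widehat w_1$ satisfy the Neumann condition, and their sum is $2\Delta\widehat w_1$. We apply \eqref{ell} to them with parameter $\mp\zeta$, and then to $\widehat w_1$ with parameter $0$. Since $L^*w=-\theta'z$, Plancherel's theorem gives
\begin{align*}
\tau^3\|w_1\|_\tau+\tau^{3/2}\|\Delta w_1\|_\tau&\le c\,(\|\Delta w_1\|_\tau+\|w_1\|_\tau+\|w_2\|_\tau+\|\theta'z_1\|_\tau)+e^{c\tau}\mathcal O,\\
\tau^{3/2}\|w_2\|_\tau&\le c\,(\|\Delta w_1\|_\tau+\|w_2\|_\tau+\|\theta'z_2\|_\tau)+e^{c\tau}\mathcal O,\\
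\tau^{3/2}\|w_3\|_\tau&\le c\,(\|w_2\|_\tau+\|w_3\|_\tau+\|\nabla w_4\|_\tau+\|\Delta w_4\|_\tau+\|\theta'z_3\|_\tau)+e^{c\tau}\mathcal O,
\end{align*}
as well as
\[
\tau^{3/2}\|w_4\|_\tau+\tau^{1/2}\|\nabla w_4\|_\tau+\tau^{-1/2}\|\Delta w_4\|_\tau
\le c\,(\|w_3\|_\tau+\|w_4\|_\tau+\|\nabla w_4\|_\tau+\|\theta'z_4\|_\tau)+e^{c\tau}\mathcal O .
\]
We multiply the last inequality by $\tau$ and add all four. For large $\tau$, all weighted norms of $w$ on the right are absorbed. With $[w]:=\|w_1\|_\tau+\|w_2\|_\tau+\|w_3\|_\tau+\tau\|w_4\|_\tau$, we get
\[
\tau^{3/2}[\theta z]\le c\,[\theta'z]+e^{c\tau}\mathcal O .
\]
Now $\tau\ell^{-1}\le C_1^{-1/2}\tau^{3/2}$. For large $C_1$, \eqref{cut} therefore yields $[\theta z]\le2^{-N}[1_Iz]+e^{c\tau}\mathcal O$. By \eqref{smooth} and the choice of $N$, there is $C_2$, independent of $C_1$, such that
\begin{equation}\label{pre}
\|z(s)\|_H\le c\ell^{-1/2}\|z\|_{L^2(\Omega\times I')}\le\tau^ce^{-4\tau}\|z(s+\ell)\|_H+e^{C_2\tau}\mathcal O .
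\end{equation}

\step{The local term}
Lemma~\ref{wp} gives $\|z\|_{\E(s,s+\ell/2)}\le c\ell^{-p/2}\|z(s+\ell)\|_H$. Hence
\[
\|\beta w\|_{H^1(\R^{d+1})}+\|\Delta^2(\beta w_1)\|\le\tau^c\|z(s+\ell)\|_H .
\]
Splitting the space-time frequencies at a radius $\varrho\ge1$, we deduce that
\[
\mathcal O\le c\varrho^{q+2}\|\beta w\|_{H^{-q}(\R^{d+1})}+\varrho^{-1/2}\tau^c\|z(s+\ell)\|_H .
\]
We choose $\varrho:=e^{2(C_2+4)\tau}$ and insert this in \eqref{pre}. For large $C_1$, this proves \eqref{obsineq}. The last claim follows by letting $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{four}]
We apply Lemma~\ref{obs} on $(s,s+\ell/2)$. Let $U:H\to H$ be the evolution operator of $Ly=0$ over this interval. Let $\Lambda:H^q(\R^{d+1})^4\to H$ map $g$ to $y(s+\ell/2)$, where $Ly=\beta\theta g$ and $y(s)=0$. By \eqref{dual}, \eqref{obsineq} and density,
\[
\|U^*z\|^2\le2e^{2C_1\tau}\|\Lambda^*z\|^2+2e^{-4\tau}\|z\|^2\qquad\text{for all }z\in H .
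\]
Douglas' lemma \cite{Dou} states that an inequality $\|A_1^*z\|\le\|A_2^*z\|$ between bounded Hilbert space operators implies $A_1=A_2K$ with $\|K\|\le1$. Thus $U=\Lambda K_1+K_2$, with $\|K_1\|\le\sqrt2e^{C_1\tau}$ and $\|K_2\|\le\sqrt2e^{-2\tau}$. We take $f:=-\beta\theta K_1y^0$. Then $y(s+\ell/2)=K_2y^0$, and \eqref{smooth} gives $\|y(s+\ell)\|_X\le c\ell^{-p/2}e^{-2\tau}\|y^0\|_H$. Both estimates follow if $C_0$ is large.
\end{proof}

\section{The linearized control problem}\label{sec5}

Let $O\subset Q$ be a nonempty open set in which $u^*$, and hence $S^*$, is $C^\infty$. We choose a ball $B$ and times $t_1<t_*\le t_1+1$ such that
\begin{equation}\label{cyl}
\overline B\times[t_1,t_*]\subset O\cap\{\sigma^*\ne\chi_a\}.
\end{equation}
By Lemma~\ref{chain}, every nonempty open subset of $O$ contains such a cylinder. We put
\[
I_0:=(0,t_1),\qquad O_1:=O\cap\{t<t_1\},\qquad Z:=\{\text{adjoint solutions on }[0,t_1]\text{ with }z_4=0\text{ in }O_1\}.
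\]
For $j\ge1$, let $I_j=(t_j,t_{j+1})$ have length $\ell_1j^{-2}$, where $\ell_1$ is such that $t_j\uparrow t_*$. Let $\mathcal Y$ and $\mathcal G$ be the Banach spaces of all $y\in\E(0,T)$ and $g\in\F(0,T)$ that vanish for $t\ge t_*$ and have finite norms
\[
\|y\|_{\mathcal Y}:=\sup_{j\ge0}e^{2j^5}\|y\|_{\E(I_j)},\qquad\|g\|_{\mathcal G}:=\sup_{j\ge0}e^{3j^5}\|g\|_{\F(I_j)} .
\]
We allow an artificial constant source $\nu$ in the tumor equation on $I_0$. It will be needed only for homogeneous tumors.

\begin{proposition}\label{lin}
Assume that $\int_0^{t_1}\!\iO z_1\ne0$ for every $z\in Z\setminus\{0\}$. Then there is a bounded linear map
\[
X\times\mathcal G\ni(y^0,g)\longmapsto(y,v,\nu)\in\mathcal Y\times L^\infty(Q)\times\R
\]
such that $v$ is supported in a fixed compact subset of $O$ and
\begin{equation}\label{lineq}
Ly=g+ve_4+\nu1_{I_0}e_1,\qquad y(0)=y^0 .
\end{equation}
If $Z=\{0\}$, the map can be chosen with $\nu=0$.
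\end{proposition}

\begin{proof}
\step{Four controls on $(t_1,t_*)$}
We iterate Proposition~\ref{four}, following the strategy of \cite{LR} and its version with source terms \cite{LTT}. Put $\tau_j:=j^4\max\{16,C_0\ell_1^{-2}\}$. Given $y^1\in X$ and $g\in\mathcal G$, we define $Y$ and $f$ recursively by $Y(t_1)=y^1$ and $LY=g+f$. On $I_j$, the function $f$ is the control that Proposition~\ref{four} assigns to $Y(t_j)$ and $\tau_j$. By \eqref{mr}, there is $C_3\ge1$ such that
\[
\|Y(t_{j+1})\|_X\le e^{-\tau_j}\|Y(t_j)\|_H+C_3e^{-3j^5}\|g\|_{\mathcal G}.
\]
Let $D:=\|y^1\|_H+\|g\|_{\mathcal G}$. Since $\tau_j\ge3j^5-3(j-1)^5+\ln2$, induction gives $\|Y(t_{j+1})\|_X\le2C_3De^{-3j^5}$ for $j\ge1$. Moreover, $C_0\tau_j-3(j-1)^5\le c-2j^5$. Hence, for $j\ge1$,
\begin{equation}\label{decay}
\|f\|_{C^8(\overline\Omega\times[t_j,t_*))}\le cDe^{-2j^5},\qquad
\|Y\|_{\E(I_j)}\le c\,(\|y^1\|_X+\|g\|_{\mathcal G})\,e^{-2j^5}.
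\end{equation}
Notice that the bound for $f$ involves only the $H$ norm of $y^1$.

\step{Removal of three controls}
On $B\times[t_1,t_*)$ we define
\begin{align}
W_1(x,t)&:=-\int_t^{t_*}\exp\Bigl(\int_t^sb(x,s')\,ds'\Bigr)f_1(x,s)\,ds,\qquad
W_2:=\frac{\gamma W_1-\Delta W_1}{\chi_\phi},\label{W12}\\
W_3&:=\frac{(\dt-\Delta-c_n)W_2-\kappa W_1-f_2}{c_\sigma},\qquad
W_4:=\frac{f_3-(\dt-\Delta+1+a^*)W_3}{\sigma^*-\chi_a},\label{W34}
\end{align}
and $v:=f_4-L_4W$. These functions vanish for $x\notin\supp\beta$, and we extend them by zero. By \eqref{W12}, we have $\dt W_1+bW_1=f_1$ and $\Delta W_1-\gamma W_1+\chi_\phi W_2=0$, so that $L_1W=f_1$. By \eqref{W34}, $L_2W=f_2$ and $L_3W=f_3$. Consequently,
\begin{equation}\label{one}
L(Y-W)=g+ve_4\qquad\text{in }\Omega\times(t_1,t_*).
\end{equation}
All coefficients are smooth on the cylinder \eqref{cyl}. By \eqref{decay}, the norms of $W_1,W_2,W_3,W_4,v$ in $C^8,C^6,C^4,C^2,C^0$ over $\overline\Omega\times\overline{I_j}$, respectively, are at most $cDe^{-2j^5}$.

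The solution $Y-W$ does not start from $y^1$. However, the last bounds show that
\[
W(t_1)=Ky^1+K'g,
\]
where $K':\mathcal G\to X$ is bounded and linear, and $K$ extends to a bounded linear map from $H$ into $X$. Thus $K$ is compact on $H$, and the range of $\mathrm{Id}-K$ is closed and has finite codimension in $H$.

\step{The missing directions}
For $v'\in C_c^\infty(O_1)$ and $\nu\in\R$, let $y^{v',\nu}\in\E(I_0)$ solve $Ly=v'e_4+\nu e_1$ with $y(0)=0$. Suppose that an element of $H$ is orthogonal to all the states $y^{v',\nu}(t_1)$, and let $z$ be the adjoint solution it generates. By \eqref{dual}, $z\in Z$ and $\int_0^{t_1}\!\iO z_1=0$, whence $z=0$. These states therefore form a dense subspace of $H$. If $Z=\{0\}$, this is already true with $\nu=0$.

A dense subspace projects onto the finite-dimensional quotient $H/(\mathrm{Id}-K)H$. Hence there is a finite-dimensional space $\mathcal V$ of pairs $(v',\nu)$ such that
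\[
H\times\mathcal V\to H,\qquad(y^1,v',\nu)\mapsto(\mathrm{Id}-K)y^1-y^{v',\nu}(t_1),
\]
is onto. We fix a bounded linear right inverse of this map.

\step{Conclusion}
Given $(y^0,g)$, let $\widetilde y\in\E(I_0)$ solve $L\widetilde y=g$ with $\widetilde y(0)=y^0$. The right inverse provides $(y^1,v',\nu)$ such that
\begin{equation}\label{match}
y^1-Ky^1-K'g=\widetilde y(t_1)+y^{v',\nu}(t_1).
\end{equation}
This identity also shows that $y^1\in X$, with $\|y^1\|_X\le c(\|y^0\|_X+\|g\|_{\mathcal G})$. On $I_0$ we take the state $\widetilde y+y^{v',\nu}$ and the control $v'$. On $(t_1,t_*)$ we take $Y-W$ and the control in \eqref{one}. After $t_*$, both are zero. The states match at $t_1$ by \eqref{match}, and at $t_*$ because $Y$ and $W$ tend to zero. The required bounds follow from \eqref{decay} and from those for $W$ and $v$.
\end{proof}

\section{Sufficient conditions for controllability}\label{sec6}

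\step{The nonlinear problem}
Let the assumption of Proposition~\ref{lin} hold, and write its linear map as $(\mathcal S_y,\mathcal S_v,\mathcal S_\nu)$. We call $w\in C_c^\infty(O_1)^4$ a \emph{loop} if $L_1w=L_2w=L_3w=0$. Given $y^0\in X$ and a loop $w$, we consider the equation
\[
y=w+\mathcal S_y(y^0,\mathcal N(y))\qquad\text{in }\mathcal Y .
\]
Since $e^{-4j^5}\le e^{-3j^5}$, estimate \eqref{quad} also holds with $\mathcal Y$ and $\mathcal G$ in place of $\E(I)$ and $\F(I)$. For small $\|y^0\|_X+\|w\|_{\mathcal Y}$, the contraction principle gives a unique solution in a fixed small ball, and it depends continuously on $(y^0,w)$. With $v:=L_4w+\mathcal S_v(y^0,\mathcal N(y))$ and $\nu:=\mathcal S_\nu(y^0,\mathcal N(y))$, we have
\begin{gather}
Ly=\mathcal N(y)+ve_4+\nu1_{I_0}e_1,\qquad y(0)=y^0,\qquad y(T)=0,\label{nl}\\
\|y-w\|_{\mathcal Y}+\|v-L_4w\|_\infty\le c\,(\|y^0\|_X+\|w\|_{\mathcal Y}^2).\label{nlest}
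\end{gather}
If $\nu=0$, then $S^*+y$ is a regular solution that joins $S^*(0)+y^0$ to $S^*(T)$. Taking $w=0$, we obtain:
\begin{equation}\label{crit}
\begin{gathered}
\text{if $Z=\{0\}$, every $S_0$ near $S^*(0)$ is steered to $S^*(T)$ by a control that is}\\
\text{supported in a fixed compact subset of $O$ and satisfies \eqref{cost} with $k=1$.}
\end{gathered}
\end{equation}

We now prove that (iii) implies (i) and \eqref{cost}. We take $O:=Q_\omega$ and choose \eqref{cyl} with $t_1$ larger than the time appearing in (iii).

\step{Unique continuation}
Let $z\in Z$ and $t\in I_0$. The function $z_4(\cdot,t)$ vanishes in $\omega$ and is analytic in $G$, by Lemma~\ref{reg}. Since $\Omega=\omega\cup G$, the interior of its zero set is closed in $\Omega$. Thus $z_4=0$ in $\Omega\times I_0$, and \eqref{local} holds there. By the Neumann condition, $z_1$ depends on $t$ alone. Hence
\begin{equation}\label{Z}
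z=z_1(t)\,e_1,\qquad z_1'(t)=b(x,t)\,z_1(t)\quad\text{in }\Omega\times I_0 .
\end{equation}
Averaging over $\Omega$ gives a linear differential equation for $z_1$. If $z\ne0$, then $z_1$ never vanishes, so the assumption of Proposition~\ref{lin} is always satisfied. This step uses \eqref{H3}, but not (iii).

\step{Heterogeneous tumors}
If $Z\ne\{0\}$, then \eqref{Z} shows that $h'(\phi^*)$ does not depend on $x$ for $t\in I_0$. The level sets of $h'$ are discrete by \eqref{H2}, so $\phi^*(\cdot,t)$ is constant for all $t\in I_0$. If $\phi^*$ depends on $x$, we choose $t_1$ beyond a time at which it is nonconstant. Then $Z=\{0\}$, and \eqref{crit} applies.

\step{Homogeneous tumors}
Let $\phi^*=r(t)$. Integrating \eqref{eq1} over $\Omega$ gives $r'=-mr+h(r)$. Thus either $r$ is constant or $r'\neq0$ on $[0,T]$. The coefficients $b$ and $\gamma$ depend on $t$ alone, and we set $E(t):=\exp\int_0^tb$. We multiply the first equation of \eqref{nl} by $E$ and integrate over $Q$. Since $y_1(T)=0$,
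\begin{equation}\label{mass}
\mathcal D:=\iO y_1^0+\int_QE\,R(y_1)=-\nu\,|\Omega|\int_0^{t_1}E .
\end{equation}
The number $\mathcal D=\mathcal D(y^0,w)$ is continuous in $(y^0,w)$. It remains to find a loop for which it vanishes.

Every $\psi\in C_c^\infty(O_1\cap\{\sigma^*\ne\chi_a\})$ generates a loop. Indeed, put
\[
w_1:=\Delta\psi,\qquad w_2:=\chi_\phi^{-1}(\gamma w_1-\Delta w_1-\dt\psi-b\psi),
\]
and define $w_3,w_4$ as in \eqref{W34} with $f=0$. Then $L_1w=0$ because $b=b(t)$, and $L_2w=L_3w=0$. With $k$ as in Theorem~\ref{main},
\begin{equation}\label{taylor}
R(y_1)=\frac{h^{(k)}(r)}{k!}\,y_1^k+O(|y_1|^{k+1}).
\end{equation}
We claim that (iii) provides loops $w^+$ and $w^-$ such that
\begin{equation}\label{signs}
A_\pm:=\frac1{k!}\int_QE\,h^{(k)}(r)\,(w_1^\pm)^k\qquad\text{satisfy}\qquad A_-<0<A_+ .
\end{equation}
If $r$ is not constant, then $k=2$ and $h''(r(t))$ takes both signs in $I_0$. It suffices to take $\psi^\pm\ne0$ supported where $\pm h''(r(t))>0$.

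If $r$ is constant, then $k$ is odd. Choose a ball $B'$ and an interval $J$ with $B'\times J\subset O_1\cap\{\sigma^*\ne\chi_a\}$. Let $\pi$ be the difference of two radial mollifiers that are concentric with $B'$ and supported in it. Then $\int\pi=0$, and $\int\pi^k\ne0$ if one of the two is sufficiently concentrated. Integrating the radial Poisson equation, we find $\psi_0\in C_c^\infty(B')$ with $\Delta\psi_0=\pi$. Let $w$ be the loop generated by $\psi_0(x)\psi_1(t)$, where $0\le\psi_1\in C_c^\infty(J)$ and $\psi_1\neq0$. Then $w$ and $-w$, in the appropriate order, satisfy \eqref{signs}.

Now let $y^0\ne0$ and $\eps:=(M\|y^0\|_X)^{1/k}$, with $M\ge1$ to be chosen. For small $\eps$ we have $\|y^0\|_X\le\eps^2$. By \eqref{nlest}, the solution corresponding to the loop $\eps w^\pm$ satisfies $\|y_1-\eps w_1^\pm\|_\infty\le c\eps^2$. Hence, by \eqref{taylor},
\begin{equation}\label{expand}
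|\mathcal D(y^0,\eps w^\pm)-A_\pm\eps^k|\le c\,(M^{-1}+\eps)\,\eps^k,
\end{equation}
with $c$ independent of $M$. We fix $M$ large. For all sufficiently small $y^0$, the continuous function
\[
[0,1]\ni s\longmapsto\mathcal D\bigl(y^0,\eps((1-s)w^-+sw^+)\bigr)
\]
then changes sign, and so it has a zero. There $\nu=0$, and \eqref{nlest} gives $\|v\|_\infty\le c\eps$. This proves (i) and \eqref{cost}.\qed

\begin{proof}[Proof of Theorem~\ref{onesided}\,\rm(a)]
We use the preceding construction, with any cylinder \eqref{cyl} and $k=2$. A loop $w^+$ with $A_+>0$ still exists. Let $y^0\ne0$ be small. By \eqref{nlest}, $\mathcal D(y^0,0)\le\iO y_1^0+c\|y^0\|_X^2$, which is nonpositive if $C$ is large. By \eqref{expand}, $\mathcal D(y^0,\eps w^+)>0$ for $\eps=(M\|y^0\|_X)^{1/2}$. Hence $\mathcal D(y^0,s\eps w^+)=0$ for some $s\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dense}]
Let $O=B'\times J\subset Q_\omega$, with a small ball $B'$ and an open interval $J$. Outside $O$ we put $u^*:=u^\sharp$. In $O$, we let $u^*$ be a smooth and nowhere analytic function of $x$ with values in $[\delta_0/3,2\delta_0/3]$. Then $u^*\in\Uad$, and $\|u^*-u^\sharp\|_{L^p(Q)}\le c|O|^{1/p}$. For small $|O|$, the inverse function theorem and Lemma~\ref{wp}, applied at $S^\sharp$, give a regular solution $S^*$ with therapy $u^*$ and $S^*(0)=S^\sharp(0)$. We choose a cylinder \eqref{cyl} for this solution. By \eqref{crit}, it suffices to show that $Z=\{0\}$.

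Let $z\in Z$. Then \eqref{local} holds in $O_1=B'\times J_1$, where $J_1:=J\cap I_0$. Thus $z_1$ is harmonic in $x$, and $z_1(x,t)=z_1(x,t')\exp\int_{t'}^tb(x,s)\,ds$. In particular, $z_1$ is smooth in $O_1$.

Suppose that $z_1\not\equiv0$ in $O_1$. Since the zeros of $h''$ are isolated, there is an open cylinder $O'\subset O_1$ in which $z_1\ne0$, $\sigma^*\ne\chi_a$, and either $h''(\phi^*)\ne0$ everywhere or $\phi^*$ is constant. Let $\mathcal A$ be the algebra of all $f\in C^\infty(O')$ such that $\dt^jf(\cdot,t)$ is analytic for every $j\ge0$ and every $t$. It is closed under differentiation and under composition with analytic functions. By analytic regularity for the Poisson equation, it contains every smooth $f$ with $\Delta f\in\mathcal A$.

Hence $z_1\in\mathcal A$, then $h'(\phi^*)=m-\dt z_1/z_1\in\mathcal A$, and so $\phi^*\in\mathcal A$. Equations \eqref{eq1}, \eqref{eq2}, \eqref{eq3} and \eqref{eq4} now show in turn that $n^*$, $\sigma^*$, $a^*$ and $u^*$ belong to $\mathcal A$. This contradicts the choice of $u^*$.

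Therefore $z=0$ in $O_1$. Lemma~\ref{obs} gives $z(s)=0$ for all $s\in J_1$. Letting $s\uparrow t_1$, we obtain $z(t_1)=0$, that is, $z=0$.
\end{proof}

\section{Necessary conditions for controllability}\label{sec7}

Since (i) trivially implies (ii), it remains to prove that (ii) implies (iii), the optimality of \eqref{cost}, and Theorem~\ref{onesided}\,(b). In all three statements we may assume that $\phi^*=r(t)$. Let $S=S^*+y$ be a regular solution with therapy $u^*+v$ and $\phi(T)=r(T)$, and let $y^0:=y(0)$. The support of $v$ plays no role here. The computation that led to \eqref{mass} gives
\begin{equation}\label{mass0}
\iO y_1^0+\int_QE\,R(y_1)=0 .
\end{equation}

\step{First estimate}
Put $\eps:=\|y^0\|_X+\|v\|_\infty$. The function $t\mapsto\|y\|_{\E(0,t)}$ is continuous and tends to $\|y^0\|_X$ as $t\downarrow0$. By \eqref{pert}, \eqref{quad} and \eqref{mr}, it satisfies $\|y\|_{\E(0,t)}\le c\eps+c\|y\|_{\E(0,t)}^2$ as long as it is at most $\delta_1$. Hence, for small $\eps$,
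\begin{equation}\label{stab}
\|y\|_{\E(0,T)}\le c\eps .
\end{equation}

\step{Consequences}
Under the assumptions of Theorem~\ref{onesided}, \eqref{stab} gives $R(y_1)\ge0$ for small $\eps$. If $h$ is convex on $D(F)$, this holds without smallness. Then \eqref{mass0} yields $\iO y_1^0\le0$, which proves part (b).

Next, take $y^0=\delta e_1$ with small $\delta>0$, and let $v$ be small. From \eqref{mass0}, \eqref{taylor} and \eqref{stab} we get $\delta\le c(\delta+\|v\|_\infty)^k$. Since $k\ge2$, it follows that $\delta^{1/k}\le c\|v\|_\infty$. Thus the exponent in \eqref{cost} is optimal.

From now on we suppose that (iii) fails. If $r$ is constant, there is $\varsigma\in\{-1,1\}$ such that $\varsigma h$ is convex near $r$. If $r$ is not constant, there is $\varsigma\in\{-1,1\}$ such that $\varsigma h$ is convex on the interval $J:=r([0,T])$. We take
\[
y^0=\varsigma\delta e_1,\qquad\delta>0,
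\]
and show that \eqref{mass0} is impossible when $\eps$ is small. This disproves (ii). For constant $r$ it is immediate, since $\varsigma R(y_1)\ge0$ by \eqref{stab}. For nonconstant $r$, the endpoints of $J$ may be inflection points, and we need one more estimate.

\step{Second estimate}
We claim that
\begin{equation}\label{lip}
\|\dt y_1\|_\infty\le c\eps .
\end{equation}
We have $(\dt-\Delta)y_2=g_2:=\kappa y_1+c_ny_2+c_\sigma y_3$ and $y_2(0)=0$. Here $\|\dt g_2\|_{L^p(Q)}\le c\eps$, and $g_2(0)=\kappa\varsigma\delta$ is a constant. Hence $\dt y_2$ solves the Neumann heat problem with source $\dt g_2$ and initial value $g_2(0)$. By maximal regularity, $\Delta y_2=\dt y_2-g_2$ is bounded by $c\eps$ in $W^{1,p}(0,T;L^p(\Omega))\cap C^0([0,T];C^1(\overline\Omega))$.

By interpolation, there is $\alpha>0$ such that $\Delta y_2$ is bounded by $c\eps$ in $C^\alpha([0,T];C^0(\overline\Omega))$, and $y_1$ is bounded by $c\eps$ in $C^\alpha([0,T];C^2(\overline\Omega))$. Thus $(\dt+\Delta^2)y_1=g_1$, where
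\[
g_1:=\Delta F'(r+y_1)-\chi_\phi\Delta y_2-my_1+h(r+y_1)-h(r),\qquad\|g_1\|_{C^\alpha([0,T];C^0(\overline\Omega))}\le c\eps .
\]
With the conditions $\dn y_1=\dn\Delta y_1=0$, the operator $-\Delta^2$ generates an analytic semigroup in $C^0(\overline\Omega)$ \cite{Ste}. In this space, $\|e^{-t\Delta^2}\|+t\|\Delta^2e^{-t\Delta^2}\|\le c$ for $0<t\le T$. Since $y_1(0)$ is constant,
\[
\dt y_1(t)=e^{-t\Delta^2}g_1(t)+\int_0^t\Delta^2e^{-(t-s)\Delta^2}\bigl(g_1(t)-g_1(s)\bigr)\,ds,
\]
and \eqref{lip} follows.

\step{Conclusion}
Let $c_*:=\min_{[0,T]}|r'|>0$. The distance of $r(t)$ from the endpoints of $J$ is at least $c_*\min\{t,T-t\}$. For small $\eps$, \eqref{lip} and the values of $y_1$ at $0$ and $T$ give
\[
|y_1(x,t)|\le\min\bigl\{\delta+\tfrac12c_*t,\ \tfrac12c_*(T-t)\bigr\}.
\]
For $t\ge2\delta/c_*$, it follows that $r(t)+y_1\in J$, so that $\varsigma R(y_1)\ge0$. For $t<2\delta/c_*$, we have $|y_1|\le2\delta$, so that $|R(y_1)|\le c\delta^2$. Multiplying \eqref{mass0} by $\varsigma$, we obtain $|\Omega|\,\delta\le c\delta^3$, which is false for small $\delta>0$. This completes the proof of Theorem~\ref{main}.\qed

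\begin{remark}
The analyticity in \eqref{H3} was used only to identify the space $Z$ in \eqref{Z}. In particular, condition (iii) is necessary for every regular reference solution. We do not know whether it is sufficient for every smooth $u^*$. The counterexamples in \cite{DL} suggest that unique continuation may fail for exceptional smooth therapies.
\end{remark}

\end{document}
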